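\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]

\begin{document}

\title{Weak Factor Recovery without Ellipticity\\ or Moments of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many robust methods for large factor models read the loadings off the spatial sign matrix or the multivariate Kendall's tau matrix, and their theory rests on ellipticity. We determine exactly how well the leading eigenvector of the sign matrix can be estimated when the noise has arbitrary tails and arbitrary cross-sectional dependence. In terms of the two largest eigenvalues $\theta_1,\theta_2$ of that matrix, the threshold for recovery from $n$ observations is $\theta_1=\theta_2+\sqrt{\theta_2/n}$. Above it, the minimax overlap equals that of principal components in the Gaussian spiked model, constants included. When the effective dimension $1/\theta_2$ exceeds $n$ by a polylogarithmic factor, this holds over all distributions whose leading sign score has bounded kurtosis. When it is proportional to $n$, we assume in addition a single reflection symmetry. The optimal overlap is approached in polynomial time by a reweighted leave-out power iteration. The sample Kendall's tau matrix does not suffice: under independent Cauchy noise, its leading eigenvector is asymptotically orthogonal even to a pervasive factor.
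\end{abstract}

\section{Introduction}

This paper asks how weak a factor can be and still be recovered, when almost nothing is known about the distribution of the noise. Consider the factor model
\begin{equation}\label{eq:model}
y_t=Bf_t+u_t\in\R^p,\qquad t=1,\dots,n,
\end{equation}
with loading matrix $B$, latent factors $f_t$ and idiosyncratic errors $u_t$. \citet{FLW18} showed that covariance estimation in this model remains possible under heavy tails. Their main step estimates the leading eigenvectors by the multivariate Kendall's tau matrix. It uses two assumptions: the observations are elliptical, and the factors are pervasive, with eigenvalues of order $p$. Their discussion points to three further directions, namely richer families of distributions, weaker signals, and lower bounds. We take up all three for the leading eigenvector.

Later work has relaxed the moment conditions and the strength of the factors while keeping ellipticity \citep{HL18,HKYZ22,DZ24,XMWF25,CYC26}. Weak factors with cross-sectionally dependent, light-tailed noise are treated by \citet{FYZ24}. These papers concern factors strong enough to be estimated consistently, and do not locate the point at which recovery becomes impossible.

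A second line of research does locate that point. For Gaussian data and for linear images of independent coordinates, principal components undergo a sharp phase transition with an explicit overlap \citep{BBP05,Pau07,Ona12,BKYY16}. Sharp spectral results extend to dependent coordinates when quadratic forms, or norms of projections, concentrate \citep{CT18,FMPW26}. For spiked Wigner matrices with independent entries, Gaussian noise is the hardest \citep{PWBM18}. The work closest to ours is \citet{DHS20}, who reach the Gaussian threshold by self-avoiding walks when the noise entries are independent with finite variance. We have neither independent entries nor concentration at our disposal.

\subsection{Background on the spatial sign matrix}

Let $y_1,\dots,y_n$ be independent copies of a nonzero random vector $y$, whose centre is known and taken to be the origin. The spatial sign matrix
\[
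K=\E\,\frac{yy'}{|y|^2}
\]
exists for every distribution. Let $\theta_1\ge\theta_2\ge\cdots$ be its eigenvalues and $v$ its leading unit eigenvector. If $y$ is the difference of two independent observations, then $K$ is the population multivariate Kendall's tau matrix. For elliptical distributions $K$ has the same eigenvectors as the scatter matrix. If $y$ follows \eqref{eq:model} with one symmetric factor and independent noise orthogonal to the loading, the loading is an eigenvector of $K$ whatever the noise distribution.

The benchmark is $y\sim N(0,I_d+(\ell-1)vv')$, for which $\theta_1\approx\ell/d$ and $\theta_2\approx1/d$. With $\gamma=d/n$, the squared inner product between $v$ and the first sample principal component is asymptotically \citep{Pau07}
\begin{equation}\label{eq:gauss}
\cG(\ell,\gamma)=\frac{\{(\ell-1)^2-\gamma\}_+}{(\ell-1)(\ell-1+\gamma)} .
\end{equation}
This is positive exactly when $\ell>1+\sqrt\gamma$, that is, when $\theta_1>\theta_2+\sqrt{\theta_2/n}$.

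\subsection{Major contributions of this paper}

We prove that \eqref{eq:gauss} is the minimax overlap in classes that restrict the noise only through the eigenvalues of $K$.

Theorem \ref{thm:high} treats the regime $d\gg n$. It needs no symmetry, no independence between factor and noise, and no moments of $y$. Its only distributional assumption is bounded kurtosis of the scalar $v'y/|y|$. Theorem \ref{thm:prop} treats $d\asymp n$ under invariance with respect to the one reflection $I-2vv'$, which every elliptical distribution satisfies. The same proof gives the exact minimax overlap for noise with a bounded covariance matrix and no higher moments (Theorem \ref{thm:var}).

These are not universality statements for sample eigenvectors. The signs of heavy-tailed vectors can be sparse, and the sample matrices then have spurious eigenvalues far above the Gaussian edge. Proposition \ref{prop:cauchy} shows that the multivariate Kendall's tau estimator fails completely on a member of our class, at any fixed multiple of the threshold.

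The proof rests on one comparison of growth rates. We reweight the sample so that its largest eigenvalue is no larger than it would be for Gaussian data. We then run a power iteration in which each observation multiplies only matrices computed without it. Second moments of the signs then control the norm of the iterate, while its component along $v$ grows at a known rate. The two facts are compatible only if some iterate explains as much out-of-sample variance as the Gaussian principal component does.

Several ingredients come from elsewhere. The weights use the barrier method of \citet{BSS12}, which was developed for random vectors by \citet{SV13} and \citet{CT18}, and for online reweighting by \citet{CMP16}. The recursion over sets of blocks is a form of colour coding \citep{AYZ95}, used for self-avoiding walks by \citet{HS17} and \citet{DHS20}. Randomizing a rule to limit its dependence on the data is an idea from adaptive data analysis \citep{DFH15}.

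\subsection{Notations}

We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. For symmetric matrices, $\preceq$ is the positive semi-definite order and $A_+$ is obtained by setting the negative eigenvalues to zero. We put $\bar A=A/\|A\|_F$, with $\bar 0=0$. Limits are taken as $n\to\infty$, and $p,d,\ell$ may depend on $n$. The positive constants $C,c$ may change between lines. All bounds are uniform over the class of distributions under discussion.

\subsection{Paper organization}

Section \ref{sec:interface} describes a generic procedure and a sufficient condition for its success. Sections \ref{sec:high} and \ref{sec:prop} construct weights that meet this condition in the two regimes. Section \ref{sec:opt} gives the lower bounds and the comparison with Kendall's tau, and Section \ref{sec:disc} states what remains open. Proofs are in the appendices.

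\section{A high-level theoretical interface}\label{sec:interface}

\subsection{Spiked sign model}

Fix $M>3$. Let $\Gamma$ be the $p\times m$ matrix of leading eigenvectors of $K$, with first column $v$.

\begin{assum}[Spiked sign model]\label{ass:sign}
For an integer $d\le p$ and a number $\ell>1$,
\[
\theta_1=\frac{\ell}{d},\qquad \theta_{m+1}\le\frac1d,\qquad
\E\,\frac{|\Gamma'y|^4}{|y|^4}\le M\theta_1^2 .
\]
\end{assum}

We call $d$ the effective dimension and put $\gamma=d/n$. The last condition places no restriction on the tails of $|y|$. It prevents the factor from being confined to a few observations. Without it, $y$ could equal $v$ with probability $\theta_1=o(1/n)$ and be orthogonal to $v$ otherwise.

Let $\cP$ be the class of distributions satisfying Assumption \ref{ass:sign} with $m=1$. The minimax overlap of a class is
\[
\Ov(\cP)=\sup_{\hat v}\ \inf_{P\in\cP}\ \E_P(\hat v'v)^2,
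\]
where $\hat v$ ranges over all possibly randomized unit-vector estimators. The parameters $d$ and $\ell$ are treated as known.

Unless stated otherwise, the procedure is applied to the rescaled signs $x_t=\sqrt d\,y_t/|y_t|$. Their second moment matrix $\Sigma=\E xx'=dK$ satisfies
\begin{equation}\label{eq:sigma}
\Sigma\preceq I+(\ell-1)\Gamma\Gamma' .
\end{equation}
A lower bound on the explained variance $\hat v'\Sigma\hat v$ therefore gives one on $|\Gamma'\hat v|^2$.

\subsection{A generic leave-out procedure}\label{sec:proc}

Fix a small $\eps\in(0,1/10)$ and put
\[
k=\lceil \eps^{-1}\log p\rceil,\qquad J=\lceil k/\eps\rceil,\qquad n_0=\lfloor n/J\rfloor,\qquad T=n^{1/10}.
\]
Split the sample into consecutive blocks $B_1,\dots,B_J$ of size $n_0$, discarding the remainder. A \emph{node} is a set $S\subset[J]=\{1,\dots,J\}$ with $|S|\ge J-k$. Its \emph{level} is $|S|-(J-k)\in\{0,\dots,k\}$. In our regimes, the blocks of any node contain at least $(1-2\eps)n$ observations for large $n$.

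The procedure takes a \emph{weighting rule} as input. For each node $S$, the rule assigns weights $w_{S,t}\ge0$ to the observations in its blocks, so that
\begin{equation}\label{eq:op}
\frac1n\sum_{j\in S}\sum_{t\in B_j}w_{S,t}^2\,x_tx_t'\preceq I .
\end{equation}
It may use only those observations, and auxiliary randomness drawn independently for each node. Define the clipping factor $\chi_V(x)=\min\{1,T/|\bar V'x|\}$.

\medskip
\noindent\emph{Step 1 (iteration).} Put $V_S=I_p$ at level $0$. At each higher level, compute
\begin{equation}\label{eq:rec}
W_S=\frac1n\sum_{j\in S}\sum_{t\in B_j}w_{S,t}\,\chi_{V_{S\setminus j}}(x_t)\,x_tx_t'V_{S\setminus j}.
\end{equation}
The \emph{linear} version sets $V_S=W_S$. The \emph{projected} version sets $V_S=\{(W_S+W_S')/2\}_+$.

\medskip
\noindent\emph{Step 2 (selection).} For each node $S$ of positive level and each $j\in S$, compute
\[
\hat\rho_{S,j}=\frac1{n_0}\sum_{t\in B_j}\min\{|\bar V_{S\setminus j}'x_t|^2,\,T^2\}.
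\]
Let $\hat\rho$ be the largest of these scores, and let $\hat V=\bar V_{S\setminus j}$ for a pair attaining it.

\medskip
\noindent\emph{Step 3 (rounding).} Output a left singular vector $\hat v$ of $\hat V$, chosen with probability equal to its squared singular value. If $\hat V=0$, output any unit vector.

\medskip
There are at most $2^J=p^{O(\eps^{-2})}$ nodes. For fixed $\eps$ and the rules given below, the procedure uses polynomially many matrix products, inversions and eigendecompositions.

\subsection{A sufficient condition}

The next theorem reduces the analysis to a lower bound on one scalar.

\begin{thm}\label{thm:interface}
Let $x_1,\dots,x_n$ be independent and identically distributed with $\Sigma=\E xx'$. Suppose $p\to\infty$ and $p\le n^C$. If a unit vector $v$ and a constant $g>0$ satisfy
\begin{equation}\label{eq:suff}
\Prob\big(\hat\rho\le g^2\ \text{ and }\ v'V_{[J]}v<g^k/2\big)\to0,
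\end{equation}
then, in either version of the procedure, $\liminf\E\,\hat v'\Sigma\hat v\ge e^{-\eps}g^2$.
\end{thm}

\section{Factor models with arbitrary distribution}\label{sec:high}

Suppose that $d$ is much larger than $n$. The weighting rule then only has to discard a few observations.

Relabel the observations of a node as $x_1,x_2,\dots$, and inspect the unit vectors $x_t/\sqrt d$ in order. At time $t$, let $G_t$ be the Gram matrix of the unit vectors kept so far, and let $r_t$ list their inner products with $x_t/\sqrt d$. Put
\[
X_t=\{(1+\eps+\eps t/n)I-G_t\}^{-1}.
\]
Keep $x_1$, and keep a later $x_t$ if and only if
\begin{equation}\label{eq:keep}
r_t'X_tr_t\le\frac\eps2\qquad\text{and}\qquad |X_tr_t|^2\le\frac{\eps^2}{2n}\tr X_t^2 .
\end{equation}
A kept observation has weight $\{(1+2\eps)\gamma\}^{-1/2}$. The others have weight zero.

\begin{lem}\label{lem:keep}
This rule is well defined and satisfies \eqref{eq:op} for every sample. Whatever the earlier observations are, the conditional probability of discarding $x_t$ is at most $12n\theta_1/\eps^2$.
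\end{lem}

The lemma plays the role of the Gram matrix bound in Lemma D.1 of the arXiv version of \citet{FLW18}. That bound needs sub-Gaussianity and a lower-tail condition, while Lemma \ref{lem:keep} holds for every distribution.

\begin{thm}\label{thm:high}
Suppose $p\le n^C$, $\gamma/\log^8n\to\infty$ and $\ell/\sqrt\gamma\to\lambda\in(0,\infty)$.

(i) If $(1-4\eps)\lambda>1$, then under Assumption \ref{ass:sign} the linear procedure with rule \eqref{eq:keep} satisfies
\[
\liminf\ \ell\,\E|\Gamma'\hat v|^2\ \ge\ e^{-\eps}(1-4\eps)^2\lambda^2-1 .
\]

(ii) The minimax overlap satisfies $\ell\,\Ov(\cP)\to(\lambda^2-1)_+$.
\end{thm}

The limit in (ii) is also the limit of $\ell\,\cG(\ell,\gamma)$. The scaling by $\ell$ has a direct meaning. For a new observation $x$, the extracted factor $\hat v'x$ is the sum of $(\hat v'v)v'x$ and a remainder orthogonal to it in $L^2$. The first term has second moment $\ell(\hat v'v)^2$, and the remainder has second moment at most one. So $\lambda^2-1$ is the guaranteed signal-to-noise ratio of the extracted factor. The threshold $\lambda=1$ corresponds to $n\theta_1^2=\theta_2$.

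The class $\cP$ contains models that are very far from Gaussian. For example, let $y$ reveal $\ell$ randomly chosen coordinates of an unknown vector in $\{\pm1\}^d$, up to a common random sign, and let its other coordinates be zero. Then $\theta_1=\ell/d$ and $\theta_2\le1/d$. Each observation shares a coordinate with about $\lambda^2$ others, so the Gram matrix describes a graph of bounded average degree. Theorem \ref{thm:high} covers this model and the Gaussian one with the same proof.

\section{Symmetric factor models}\label{sec:prop}

When $d$ is proportional to $n$, discarding a fixed fraction of the sample would change the threshold. We therefore use unequal weights. One symmetry keeps these weights from tilting the target.

\subsection{Reflection symmetry}

\begin{assum}[Reflection symmetry]\label{ass:sym}
The distribution of $y/|y|$ is invariant under $I-2vv'$.
\end{assum}

Every centred elliptical distribution satisfies this assumption. So does $y=\zeta(fv+u)$, where $u\perp v$ is arbitrary, $f$ is conditionally symmetric given $u$, and $\zeta>0$ is any random scale. The volatility of the factor may thus depend on the noise. Let $\cP_{\rm sym}$ consist of the members of $\cP$ that satisfy Assumption \ref{ass:sym}.

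Throughout this section we assume
\begin{equation}\label{eq:regime}
p\asymp n,\qquad \gamma\to\gamma_0\in(0,\infty),\qquad \ell\to\ell_0\in(1,\infty).
\end{equation}

\begin{thm}\label{thm:prop}
Under \eqref{eq:regime}, $\Ov(\cP_{\rm sym})\to\cG(\ell_0,\gamma_0)$. The limit is attained within any fixed tolerance by the projected procedure with the weights below.
\end{thm}

\subsection{Randomized barrier weights}

Put
\[
\sigma=\frac{1-\eps}{\ell},\qquad s=\frac{\sigma}{1+2\eps},\qquad h_t=1-\sigma+\frac{\sigma t}{n},\qquad \delta=n^{-1/20}.
\]
Relabel the observations of a node as before, and let $a_t=x_t/\sqrt n$. Draw independent $\xi_t$ with density $2\sin^2(\pi\xi)$ on $[0,1]$. Define recursively
\begin{equation}\label{eq:weights}
C_t=\Big(h_tI-\sum_{r<t}\frac{a_ra_r'}{z_r}\Big)^{-1},\qquad
z_t=e^{\eps\xi_t}\Big(\frac1s+a_t'C_ta_t+\delta|C_ta_t|^2\Big),
\end{equation}
and give $x_t$ the weight $w_t=z_t^{-1/2}\le1$. Since $z_t>a_t'C_ta_t$, the matrix being inverted stays positive definite. Hence \eqref{eq:op} always holds.

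Each term in \eqref{eq:weights} has a purpose. The term $a_t'C_ta_t$ bounds the rank-one update of $C_t$ by $sC_ta_ta_t'C_t$, whose mean involves only second moments. The term in $\delta$ bounds the size of that update. The random multiplier makes the weights close in total variation to those of an oracle that sees the noise without the factor.

\begin{prop}\label{prop:main}
Assume \eqref{eq:regime}. Let the $x_t$ be independent copies of $x=fv+u$, where $f=v'x$. Suppose that $(f,u)$ and $(-f,u)$ have the same distribution, that $|x|^2\le Rn$ for a constant $R$, and that
\[
\E uu'\preceq I,\qquad (1-\eps)\ell\le\E f^2\le\ell,\qquad \E f^4\le M\ell^2,\qquad \E f^2|u|^2\le\ell\gamma n .
\]
Then the projected procedure with weights \eqref{eq:weights} satisfies
\[
\liminf\E(\hat v'v)^2\ge\cG(\ell_0,\gamma_0)-C_1\eps,
\]
where $C_1$ depends only on $\ell_0$ and $\gamma_0$.
\end{prop}

\subsection{Noise with finite variance}

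Proposition \ref{prop:main} also applies without taking signs. Let $\cP_{\rm var}$ be the class of distributions of $y=\sqrt\ell\,fv+u$, where $|v|=1$, the factor $f$ is symmetric and independent of $u$, and
\[
\E f^2=1,\qquad \E f^4\le M,\qquad v'u=0,\qquad \E uu'\preceq I_p .
\]

\begin{thm}\label{thm:var}
Under \eqref{eq:regime} with $\gamma=p/n$, we have $\Ov(\cP_{\rm var})\to\cG(\ell_0,\gamma_0)$. The limit is attained within any fixed tolerance in polynomial time.
\end{thm}

The squared marginals of $u$ need not be uniformly integrable, and $|u|$ need not concentrate. In this model, Gaussian noise is least favourable among all noise distributions with the same covariance bound.

\section{Optimality and comparison with Kendall's tau}\label{sec:opt}

The impossibility half of Theorems \ref{thm:high}, \ref{thm:prop} and \ref{thm:var} comes from the Gaussian model. It is essentially the known optimality of principal components under a uniform prior. We include a proof that covers both regimes.

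\begin{prop}\label{prop:lower}
Let $v$ be uniform on the unit sphere of $\R^d$. Given $v$, let $y_1,\dots,y_n$ be independent $N(0,I_d+(\ell'-1)vv')$ vectors, where $\ell'/\ell\to1$. Every estimator satisfies
\[
\limsup\E(\hat v'v)^2\le\cG(\ell_0,\gamma_0)
\]
under \eqref{eq:regime}, and $\limsup\ell\,\E(\hat v'v)^2\le(\lambda^2-1)_+$ in the regime of Theorem \ref{thm:high}.
\end{prop}

We next consider the two standard robust estimators,
\[
\hat K_{\rm sign}=\frac1n\sum_t\frac{y_ty_t'}{|y_t|^2},\qquad
\hat K_{\rm tau}=\binom n2^{-1}\sum_{r<t}\frac{(y_t-y_r)(y_t-y_r)'}{|y_t-y_r|^2}.
\]

\begin{prop}\label{prop:cauchy}
Let $v,e_1,\dots,e_d$ be an orthonormal basis of $\R^{d+1}$, and let
\[
y=\sqrt{bd}\,fv+\sum_{j\le d}u_je_j .
\]
Here $b>2/\pi$ is fixed, $f$ is a uniform sign, the $u_j$ are standard Cauchy, and all these variables are independent. Suppose $d/n\to\gamma_0\in(0,\infty)$.

(i) For large $n$ this distribution belongs to $\cP_{\rm sym}$, with $\ell\to\pi b/2$.

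(ii) For every such $b$, the leading eigenvector $\tilde v$ of $\hat K_{\rm sign}$ or of $\hat K_{\rm tau}$ satisfies $\tilde v'v\to0$ in probability.
\end{prop}

The factor in this example has variance of order $p$, so it is pervasive. Both sample matrices miss it. By Theorem \ref{thm:prop}, the overlap $\cG(\pi b/2,\gamma_0)$ can nevertheless be approached from the same signs, and it tends to one as $b$ grows.

\section{Discussions}\label{sec:disc}

For the leading eigenvector of the sign matrix, ellipticity does not improve the minimax accuracy in either regime. The threshold and the overlap are determined by two eigenvalues, and Gaussian data are the hardest case.

The results have limits. They concern one direction and Euclidean loss. With several factors, Theorem \ref{thm:high} finds one direction correlated with the leading eigenspace, and we do not prove a sharp result for the whole space. We do not know whether Assumption \ref{ass:sym} can be dropped when $d\asymp n$. An unknown centre can be removed by taking disjoint differences, but the constants then refer to $\lfloor n/2\rfloor$ observations and to the distribution of a difference. Finally, the exponent in the running time grows as $\eps\to0$. The procedure shows what is achievable in polynomial time, and a practical version remains to be found.

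\appendix

\section{Proofs in Section \ref{sec:interface}}

\begin{proof}[\bf Proof of Theorem \ref{thm:interface}]
By \eqref{eq:op}, the matrix with columns $w_{S,t}x_t/\sqrt n$ has norm at most one. So \eqref{eq:rec} gives, for every matrix $A$ with $p$ rows,
\begin{equation}\label{eq:contract}
\|W_SA\|_F^2\le\frac1n\sum_{j\in S}\sum_{t\in B_j}\chi_{V_{S\setminus j}}(x_t)^2\,|A'V_{S\setminus j}'x_t|^2 .
\end{equation}
In both versions $\|V_S\|_F\le\|W_S\|_F$. Taking $A=I$ gives $\|V_S\|_F^2\le\hat\rho\max_j\|V_{S\setminus j}\|_F^2$. Therefore
\begin{equation}\label{eq:growth}
\|V_S\|_F^2\le p\,\hat\rho^{\,i}\qquad\text{for every node $S$ of level $i$}.
\end{equation}
By \eqref{eq:suff} and \eqref{eq:growth}, with probability tending to one,
\[
\hat\rho\ge g^2(4p)^{-1/k}\ge e^{-\eps}g^2-o(1).
\]

Let $\rho(V)=\E\min\{|\bar V'x|^2,T^2\}$ for a fixed matrix $V$. The matrix $V_{S\setminus j}$ is independent of block $B_j$. Hoeffding's inequality and a union bound give
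\begin{equation}\label{eq:hoeff}
\Prob\Big(\max_{S,j}|\hat\rho_{S,j}-\rho(V_{S\setminus j})|>n^{-1/4}\Big)\le2J2^J\exp(-2n_0n^{-9/10})\to0 .
\end{equation}
Step 3 gives $\E(\hat v'\Sigma\hat v\mid\hat V)\ge\tr(\hat V'\Sigma\hat V)\ge\rho(\hat V)$. The theorem follows because $\rho\ge0$.
\end{proof}

\section{Proofs in Section \ref{sec:high}}

For a positive definite matrix $H$ and $a>0$, diagonalization shows that
\begin{equation}\label{eq:shift}
(H+aI)^{-1}+a(H+aI)^{-2}\preceq H^{-1}.
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:keep}]
Let $X_t^+=\{(1+\eps+\eps t/n)I-G_{t+1}\}^{-1}$, and let empty matrices have trace zero. Suppose that $X_t$ is positive definite. If $x_t$ is kept, the Schur complement of the enlarged matrix is $\eps+\eps t/n-r_t'X_tr_t\ge\eps/2$. So $X_t^+$ and $X_{t+1}$ are positive definite. Block inversion, \eqref{eq:keep} and \eqref{eq:shift} give
\[
\tr X_t^+\le\tr X_t+\frac2\eps(1+|X_tr_t|^2)\le\tr X_t+\frac\eps n\tr X_t^2+\frac2\eps\le\tr X_{t-1}^++\frac2\eps .
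\]
If $x_t$ is discarded, then $X_t^+=X_t$ and the same conclusions hold. By induction, $\tr X_t\le2n/\eps$, and all the Gram matrices are at most $(1+2\eps)I$. The second statement is \eqref{eq:op}.

Given the earlier observations, $\E r_tr_t'\preceq\theta_1G_t\preceq2\theta_1I$. By Markov's inequality, the two conditions in \eqref{eq:keep} fail with probabilities at most $8n\theta_1/\eps^2$ and $4n\theta_1/\eps^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:high}]
We verify \eqref{eq:suff} with $g=(1-4\eps)\lambda>1$.

Consider a modified recursion $\tilde V_S$ with the same weights. In it, $\chi_V(x)$ is first replaced by $1$ whenever $\rho(V)>g^2+1$, and is then multiplied by $1\{|\Gamma'x|^2\le\ell n^{2/3}\}$. The probability that this indicator vanishes for some observation is at most $Mn^{-1/3}$. By \eqref{eq:hoeff} and induction on the level, the two recursions agree on $\{\hat\rho\le g^2\}$, outside an event of probability $o(1)$. It thus suffices to prove that $v'\tilde V_{[J]}v\ge g^k/2$ with probability tending to one.

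For a node $S$ of level $i$, put
\[
g_i=\frac{n_0|S|}{n}\,\frac{\ell}{\sqrt{(1+2\eps)\gamma}},\qquad q_S=\frac{\tilde V_Sv}{g_1\cdots g_i}.
\]
For large $n$ we have $g_i\ge g$ for all $i$. The recursion reads
\begin{equation}\label{eq:qrec}
q_S=\frac1{\ell|S|}\sum_{j\in S}\frac1{n_0}\sum_{t\in B_j}\omega_t\,x_tx_t'q_{S\setminus j},
\end{equation}
where $\omega_t\in[0,1]$ is the modified clipping factor times the indicator that $x_t$ is kept in $S$.

Fix $j$ and write $q=q_{S\setminus j}$. Condition on the observations outside $B_j$, which fixes $\tilde V_{S\setminus j}$, and reveal those in $B_j$ in order. Then $\omega_t$ is adapted. By Lemma \ref{lem:keep} and Markov's inequality, the conditional probability that $\omega_t\ne1$ is at most
\[
\pi_n=\frac{12\ell}{\eps^2\gamma}+\frac{g^2+1}{T^2}+Mn^{-4/3}.
\]
By H\"older's inequality, the conditional mean of $\omega_t\Gamma'x_tx_t'q$ is within $(M\pi_n)^{1/4}(\ell q'\Sigma q)^{1/2}$ of $\Gamma'\Sigma q$. Its conditional second moment is at most $\ell n^{2/3}q'\Sigma q$. Orthogonality of martingale differences yields
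\begin{equation}\label{eq:err}
\E\Big|\frac1{n_0}\sum_{t\in B_j}\omega_t\Gamma'x_tx_t'q-\Gamma'\Sigma q\Big|^2\le\eta^2\ell\,\E q'\Sigma q,
\qquad \eta=(M\pi_n)^{1/4}+\frac{n^{1/3}}{\sqrt{n_0}} .
\end{equation}
Since $\eta=O(\gamma^{-1/8}+n^{-1/20})$ and $k=O(\log n)$, we have $k\eta\to0$.

Taking maxima over the nodes of level $i$, define
\[
\alpha_i^2=\max_S\E|\Gamma'(q_S-v)|^2,\qquad \beta_i^2=\ell^{-1}\max_S\E q_S'\Sigma q_S .
\]
Then $\alpha_0=0$ and $\beta_0=1$. We have $\Sigma v=\ell v$ and $\Gamma'\Sigma=\Lambda\Gamma'$, with $\Lambda$ diagonal and $\|\Lambda\|=\ell$. So \eqref{eq:qrec} and \eqref{eq:err} give
\[
\alpha_i\le\alpha_{i-1}+\eta\beta_{i-1}.
\]
Inequality \eqref{eq:contract} also holds for the modified recursion. With $A=v$, and because $q_{S\setminus j}$ is independent of $B_j$, it gives $\E|q_S|^2\le g^{-2}\ell\beta_{i-1}^2$. By \eqref{eq:sigma},
\[
\beta_i^2\le(1+\alpha_i)^2+g^{-2}\beta_{i-1}^2 .
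\]
Let $\beta=2(1-g^{-2})^{-1/2}$. For large $n$, induction gives $\beta_i\le\beta$ and $\alpha_i\le i\eta\beta\le1$ for all $i\le k$. Hence $\alpha_k\to0$, and $v'q_{[J]}\to1$ in probability. This proves \eqref{eq:suff}.

Part (i) now follows from Theorem \ref{thm:interface} and \eqref{eq:sigma}. Letting $\eps\to0$ gives $\liminf\ell\,\Ov(\cP)\ge(\lambda^2-1)_+$. The reverse inequality is proved in Appendix \ref{app:lower}.
\end{proof}

\section{Proofs in Section \ref{sec:prop}}

Assume the conditions of Proposition \ref{prop:main}. Call an event \emph{typical} if its complement has probability $O(n^{-c})$ for some $c>0$, uniformly over nodes. The implied constants may depend on $\eps$, $M$ and $R$. Put
\[
\psi=\ell_0+\frac{\gamma_0\ell_0}{\ell_0-1},\qquad\text{so that}\qquad
\cG(\ell_0,\gamma_0)=\frac{(\ell_0^2/\psi-1)_+}{\ell_0-1}.
\]
The \emph{oracle weights} of a node are obtained by applying \eqref{eq:weights} to the $u_t$ in place of the $x_t$.

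\begin{lem}\label{lem:oracle}
Fix a node $S$.

(i) For a constant $C_0$ depending only on $\ell_0$ and $\gamma_0$, the oracle weights typically satisfy
\[
\frac1{n_0}\sum_{t\in B_j}w_tf_t^2\ge g_0:=(1-C_0\eps)\frac{\ell_0}{\sqrt\psi}\qquad\text{for all }j\in S.
\]

(ii) The joint distribution of the data and the actual weights is within $O(n^{-c})$ in total variation of that of the data and the oracle weights.
\end{lem}

We first deduce the results of Section \ref{sec:prop} from this lemma.

\begin{proof}[\bf Proof of Proposition \ref{prop:main}]
We may assume $C_0\eps<1/2$. Put $g=(1-3\eps)g_0$. For a node $S$ of level $i$, let $\alpha_S=v'V_Sv/g^i$. This is nonnegative because of the projection. Let $\mathcal E_S$ be the event that every node $S'\subset S$, of level $i'$ say, satisfies $\|V_{S'}\|_F\le\sqrt p\,g^{i'}$. We claim that, for $i\ge1$ and outside an event of probability $O(n^{-c})$,
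\begin{equation}\label{eq:claim}
\alpha_S\ge\frac1{|S|}\sum_{j\in S}\alpha_{S\setminus j}-Cn^{-1/28}\qquad\text{on }\mathcal E_S .
\end{equation}
The nodes use independent auxiliary randomness. By Lemma \ref{lem:oracle}(ii), we may therefore prove the claim with oracle weights at $S$, leaving all lower nodes unchanged.

Fix $j\in S$. Put $Q=V_{S\setminus j}/g^{i-1}$, $\alpha=v'Qv$ and $\chi=\chi_Q$. Condition on $Q$, which is independent of $B_j$, and suppose $0<\|Q\|_F\le\sqrt p$. (A zero $Q$ contributes nothing.) Since $Q\succeq0$,
\begin{equation}\label{eq:psd}
|Qv|^2\le\alpha\|Q\|_F .
\end{equation}
Decompose the contribution of block $j$ as
\[
\frac1{n_0}\sum_{t\in B_j}w_t\chi(x_t)f_t\,x_t'Qv=\frac{\alpha}{n_0}\sum_{t\in B_j}w_tf_t^2+R_1+R_2+R_3,
\]
where
\begin{align*}
R_1&=\frac\alpha{n_0}\sum_{t\in B_j}w_t\{\chi(x_t)-1\}f_t^2,\\
R_2&=\frac1{n_0}\sum_{t\in B_j}w_t\{\chi(x_t)-\chi(u_t)\}f_t\,u_t'Qv,\\
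R_3&=\frac1{n_0}\sum_{t\in B_j}w_t\chi(u_t)f_t\,u_t'Qv .
\end{align*}

Symmetry gives $\E fu=0$, so $\Sigma\preceq I+(\ell-1)vv'$ and $\Prob(\chi(x)<1)\le\ell/T^2$. The Cauchy--Schwarz inequality then gives $\E|R_1|\le C\alpha/T$.

The function $r\mapsto\min(1,T/r)$ is $T^{-1}$-Lipschitz. By \eqref{eq:psd},
\[
\E|R_2|\le\frac{|Qv|}{T\|Q\|_F}\,\E f^2|u'Qv|\le\frac{C|Qv|^2}{T\|Q\|_F}\le\frac{C\alpha}T .
\]

The oracle weights do not depend on the signs of the $f_t$. Hence the summands of $R_3$ are centred and uncorrelated. Using $\chi(u)|u'Qv|\le T\|Q\|_F$ and \eqref{eq:psd},
\[
\E R_3^2\le\frac{T\|Q\|_F}{n_0}\,\E f^2|u'Qv|\le\frac{CTp^{3/4}\sqrt\alpha}{n_0}\le Cn^{-1/7}\sqrt\alpha .
\]

By Markov's inequality, $|R_1|+|R_2|+|R_3|\le n^{-1/28}(1+\alpha)$ except with probability $O(n^{-1/28})$. Take a union bound over the $O(\log n)$ blocks and apply Lemma \ref{lem:oracle}(i). Since $v'V_Sv\ge v'W_Sv$, we obtain
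\[
g\,\alpha_S\ge(1-2\eps)(g_0-n^{-1/28})\frac1{|S|}\sum_{j\in S}\alpha_{S\setminus j}-n^{-1/28}.
\]
This proves \eqref{eq:claim}.

Let $\Delta_i$ be the maximum of $\E[1_{\mathcal E_S}(1-\alpha_S)_+]$ over the nodes of level $i$. Then $\Delta_0=0$. The function $(1-\alpha)_+$ is convex, decreasing, $1$-Lipschitz and at most one on $[0,\infty)$. Also $\mathcal E_S\subset\mathcal E_{S\setminus j}$. So \eqref{eq:claim} gives $\Delta_i\le\Delta_{i-1}+O(n^{-c})$, and thus $\Delta_k\to0$.

By \eqref{eq:growth}, $\{\hat\rho\le g^2\}\subset\mathcal E_{[J]}$. The probability in \eqref{eq:suff} is therefore at most $2\Delta_k$. Theorem \ref{thm:interface} yields
\[
1+(\ell_0-1)\liminf\E(\hat v'v)^2\ge e^{-\eps}(1-3\eps)^2(1-C_0\eps)^2\ell_0^2/\psi ,
\]
which proves the proposition.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{thm:prop} and \ref{thm:var}]
For $\cP_{\rm sym}$, the vector $x=\sqrt d\,y/|y|$ has $|x|^2=\gamma n$. It satisfies all the conditions of Proposition \ref{prop:main}.

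For $\cP_{\rm var}$, take $x=y\,1\{|y|^2\le Rn\}$. Truncation preserves the symmetry and all the required upper bounds. By the Cauchy--Schwarz and Markov inequalities, it lowers $\E(v'y)^2$ by at most $\ell\{M(\ell+p)/(Rn)\}^{1/2}$. This is less than $\eps\ell$ when the constant $R$ is large.

In both cases, apply Proposition \ref{prop:main} and let $\eps\to0$. The matching impossibility results are proved in Appendix \ref{app:lower}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:oracle}]
Put $\phi_t=f_t/\sqrt n$, $b_t=u_t/\sqrt n$, $\tau=n^{-2/5}$ and $L=n^{1/16}$. By the fourth moment bound, typically $\max_t\phi_t^2\le\tau$. In Steps 1--3 the $z_t$ follow the oracle rule, and $\cF_t$ is generated by $(x_r,z_r)_{r\le t}$. On $v^\perp$ define
\[
D_t=\Big(h_tI-\sum_{r<t}\frac{b_rb_r'}{z_r}\Big)^{-1},\qquad s_t=\frac1{z_t-b_t'D_tb_t},
\]
and extend $D_t$ by $D_tv=0$. By \eqref{eq:weights}, $s_t\le s\le1$ and $s_t|D_tb_t|^2\le1/\delta$.

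\medskip
\noindent\emph{Step 1: the resolvent.} Let $Y_t=s_tD_tb_tb_t'D_t$ and $N_t=sD_t^2/n$. Then $\tr Y_t\le1/\delta$ and $\E(Y_t\mid\cF_{t-1})\preceq N_t$. The Sherman--Morrison formula and \eqref{eq:shift} give
\[
D_{t+1}+(1+2\eps)N_{t+1}\preceq D_t+Y_t,\qquad D_1+(1+2\eps)N_1\preceq I/h_0 .
\]
Summing these inequalities,
\begin{equation}\label{eq:drift}
D_t+\eps\sum_{r\le t}N_r\preceq\frac I{h_0}+\sum_{r\le t}\{Y_r-(1+\eps)N_r\}.
\end{equation}
Since $\delta L=n^{1/80}$, Lemma \ref{lem:chernoff} shows that typically
\begin{equation}\label{eq:Dnorm}
\max_t\|D_t\|\le L .
\end{equation}

Let $\tilde f=f\,1\{f^2\le n\tau\}$ and $\Theta=n^{-1}\E\tilde f^2uu'$. Then $\|\Theta\|\le\tau$ and $\tr\Theta\le\ell\gamma$. Apply Lemma \ref{lem:chernoff} to the scalars $\tr(\Theta Y_t)\le\tau/\delta$. With \eqref{eq:drift}, this shows that typically, for all $t$,
\begin{equation}\label{eq:theta}
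\tr(\Theta D_t)+\frac{\eps s}n\sum_{r\le t}\tr(\Theta D_r^2)\le\frac{\ell\gamma}{h_0}+\eps .
\end{equation}

\medskip
\noindent\emph{Step 2: proof of (i).} We have
\[
\E(\tilde f_t^2z_t\mid\cF_{t-1})\le e^\eps\{\ell/s+\tr(\Theta D_t)+\delta\,\tr(\Theta D_t^2)\}.
\]
By \eqref{eq:theta}, the average of the right side over any block is at most
\[
e^\eps\{\ell/s+\ell\gamma/h_0+\eps+O(\delta J)\}\le(1+C\eps)\ell_0\psi
\]
for large $n$, where $C$ depends only on $\ell_0$ and $\gamma_0$. Apply H\"older's inequality to the average of the conditional distributions over the block. It gives
\[
\frac1{n_0}\sum_{t\in B_j}\E(\tilde f_t^2z_t^{-1/2}\mid\cF_{t-1})\ge\frac{(\E\tilde f^2)^{3/2}}{\{(1+C\eps)\ell_0\psi\}^{1/2}} .
\]
Here $\E\tilde f^2\ge(1-\eps)\ell-o(1)$. The block average of $\tilde f_t^2w_t$ differs from the left side by a martingale average of variance $O(1/n_0)$. Chebyshev's inequality and a union bound prove (i).

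\medskip
\noindent\emph{Step 3: restoring the factor.} Keep the oracle values $z_r$, and define
\[
\kappa_t=\max_{\mu\perp v}\Big\{\sum_{r<t}\frac{(\phi_r+b_r'\mu)^2}{z_r}-h_t|\mu|^2\Big\}.
\]
The maximizer is $\mu_t=D_t\sum_{r<t}\phi_rb_r/z_r$, and
\begin{equation}\label{eq:kappa}
\kappa_t=\sum_{r<t}\frac{\phi_r^2}{z_r}+\mu_t'D_t^{-1}\mu_t\ge\frac{|\mu_t|^2}{\|D_t\|}.
\end{equation}
Put $\iota_t=\phi_t+b_t'\mu_t$. Adding the term $r=t$ increases the maximum by $s_t\iota_t^2$. Evaluating that enlarged objective at $\mu_{t+1}$ gives
\begin{equation}\label{eq:kapparec}
\kappa_{t+1}+\frac\sigma n|\mu_{t+1}|^2\le\kappa_t+s_t\iota_t^2 .
\end{equation}
Symmetry gives $\E(\iota_t^2\mid\cF_{t-1})\le(\ell+|\mu_t|^2)/n$.

Condition on all the $u_r$, $|f_r|$ and $\xi_r$. For any vector $e$ determined by these, $e'\mu_t$ is a Rademacher sum. If $\max_r\phi_r^2\le\tau$, its variance is at most $\tau|D_te|^2$, because $z_r\ge1$ and $\sum_rb_rb_r'/z_r\preceq I$. Take $e=b_t$ and $e=D_tb_t$. On the event \eqref{eq:Dnorm}, both variances are at most $R\tau L^4=Rn^{-3/20}$. By Hoeffding's inequality, typically
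\begin{equation}\label{eq:small}
\iota_t^2+(b_t'D_t\mu_t)^2\le n^{-1/7}\qquad\text{for all }t .
\end{equation}

Apply Lemma \ref{lem:chernoff} to $\min(s_t\iota_t^2,n^{-1/7})$ and sum \eqref{eq:kapparec}, starting from $\kappa_1=0$ and $\mu_1=0$. The terms in $|\mu_r|^2$ are absorbed, since $\sigma\ge(1+\eps)s$. Thus typically, for all $t$,
\[
\kappa_t\le(1+\eps)s\ell t/n+\eps/2\le(1-\eps)t/n+\eps/2 .
\]
The function $h_t-(1-\eps)t/n$ is linear in $t$, and is at least $\eps$ at $t=0$ and $t=n$. Together with \eqref{eq:Dnorm} and \eqref{eq:kappa}, this gives the first two of the typical bounds
\begin{equation}\label{eq:three}
h_t-\kappa_t\ge\eps/2,\qquad |\mu_t|^2\le L,\qquad \sum_t\iota_t^2\le CL .
\end{equation}
The third follows by applying Lemma \ref{lem:chernoff} to $\min(\iota_t^2,1)$.

The number $h_t-\kappa_t$ is the Schur complement, in direction $v$, of $h_tI-\sum_{r<t}a_ra_r'/z_r$. On the event \eqref{eq:three}, that matrix is therefore positive definite, with inverse
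\[
C_t=D_t+c_t(v+\mu_t)(v+\mu_t)',\qquad c_t=(h_t-\kappa_t)^{-1}\le2/\eps .
\]
Let $\zeta_t$ and $\zeta_t^0$ be the expressions multiplying $e^{\eps\xi_t}$ in the actual and oracle rules, both evaluated at the same $z_1,\dots,z_{t-1}$. Then
\[
\zeta_t-\zeta_t^0=c_t\iota_t^2+\delta\{2c_t\iota_t\,b_t'D_t\mu_t+c_t^2\iota_t^2(1+|\mu_t|^2)\}.
\]
Both $\zeta_t$ and $\zeta_t^0$ are at least one. By \eqref{eq:small} and \eqref{eq:three}, typically
\begin{equation}\label{eq:budget}
\sum_t(\log\zeta_t-\log\zeta_t^0)^2\le C(\delta L)^2n^{-1/7}L\le n^{-1/20}.
\end{equation}

\medskip
\noindent\emph{Step 4: proof of (ii).} Fix the data. Given a common history $z_1,\dots,z_{t-1}$, the two rules draw $\log z_t$ from translates of one density. The square root of that density has a square-integrable derivative on $\R$. So the Hellinger affinity of the two conditional distributions is at least $1-C(\log\zeta_t-\log\zeta_t^0)^2$.

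Define a hybrid rule as follows. It uses the actual rule while the partial sum in \eqref{eq:budget}, including the current term, is at most $n^{-1/20}$. Once this fails, it switches permanently to the oracle rule. The decision is available before $z_t$ is drawn.

Along every history, the conditional affinities between the hybrid and oracle rules fall short of one by a total of at most $Cn^{-1/20}$. By backward induction, the affinity between the distributions of the two full sequences is at least $1-Cn^{-1/20}$. Their total variation distance is thus $O(n^{-1/40})$.

Now integrate over the data. By \eqref{eq:three}, \eqref{eq:budget} and this distance bound, the hybrid rule switches with probability $O(n^{-c})$. It can be coupled to agree with the actual rule unless it switches. This proves (ii).
\end{proof}

\section{Proofs in Section \ref{sec:opt}}\label{app:lower}

\begin{proof}[\bf Proof of Proposition \ref{prop:lower}]
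Let $\hat\Sigma=n^{-1}\sum_ty_ty_t'$. The posterior density of $v$ is a function of $v'\hat\Sigma v$. So the posterior mean of $vv'$ commutes with every orthogonal matrix that commutes with $\hat\Sigma$. It therefore acts as a scalar on each eigenspace of $\hat\Sigma$, and
\begin{equation}\label{eq:bayes}
\E(\hat v'v)^2\le\E\max_\Pi\frac{|\Pi v|^2}{\mathrm{rank}\,\Pi},
\end{equation}
where $\Pi$ ranges over the eigenprojections of $\hat\Sigma$.

The Gram matrix $(y_r'y_t/n)$ equals $G+\ell'\phi\phi'$. Here $G=U'U/n$, the matrix $U$ is $(d-1)\times n$ standard Gaussian, and $\phi\sim N(0,I_n/n)$ is independent of $U$. We use the following consequence of the portmanteau theorem. Suppose random measures converge weakly in probability. Then their largest atom in a closed set is at most the largest atom of the limit in that set, plus $o_P(1)$.

\emph{Proportional regime.} For nonreal $z$, block inversion and the law of \citet{MP67} give, in probability,
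\[
v'(z-\hat\Sigma)^{-1}v=\frac1{z\{1-\ell'\phi'(z-G)^{-1}\phi\}}\to\frac1{z\{1-\ell_0\mathfrak m(z)\}}.
\]
The Stieltjes transform $\mathfrak m$ solves $z=1/\mathfrak m+\gamma_0/(1-\mathfrak m)$. It extends continuously from the upper half-plane to $\R\setminus\{0\}$.

A nonzero atom of the limiting measure requires $\mathfrak m=1/\ell_0$, and so lies at $\psi=\ell_0+\gamma_0\ell_0/(\ell_0-1)\ge(1+\sqrt{\gamma_0})^2$. On $[(1+\sqrt{\gamma_0})^2,\infty)$, the range of $\mathfrak m$ is $(0,1/(1+\sqrt{\gamma_0})]$. Such an atom thus requires $\ell_0\ge1+\sqrt{\gamma_0}$, and its mass is then
\[
-\frac1{\ell_0\psi}\,\frac{dz}{d\mathfrak m}\Big|_{\mathfrak m=1/\ell_0}=\cG(\ell_0,\gamma_0).
\]
If $\gamma_0\le1$, there is no atom at zero, because $|\mathfrak m(z)|\to\infty$ there. If $\gamma_0>1$, the null space contributes at most $1/(d-n)$ to \eqref{eq:bayes}. The other eigenvalues are then at least $\lambda_{\min}(G)$, which stays away from zero with probability tending to one. Bounded convergence gives the first claim.

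\emph{Regime $\gamma\to\infty$.} The null space contributes at most $1/(d-n)=o(1/\ell)$. Let $\hat\lambda_i$ be the nonzero eigenvalues, with unit eigenvectors $\hat v_i$ for $\hat\Sigma$ and $\eta_i$ for the Gram matrix. Then
\[
\ell(v'\hat v_i)^2=\ell\ell'(\phi'\eta_i)^2/\hat\lambda_i .
\]
With probability at least $1-e^{-n/2}$, we have $\lambda_{\min}(G)\ge(\sqrt{(d-1)/n}-2)^2$ \citep[Theorem II.13]{DS01}. On that event $\ell\ell'/\hat\lambda_i\le\lambda^2+o(1)$. Its complement is negligible, since $\ell e^{-n/2}\to0$.

The spectral distribution of $(G-\gamma I)/\sqrt\gamma$ converges to the semicircle law \citep{BY88}, whose transform solves $z=\mathfrak m+1/\mathfrak m$. So the spectral measure of $(G+\ell'\phi\phi'-\gamma I)/\sqrt\gamma$ in direction $\phi$ has limiting transform $\mathfrak m/(1-\lambda\mathfrak m)$. Its only possible atom has mass $(1-\lambda^{-2})_+$. Hence $\max_i(\phi'\eta_i)^2\le(1-\lambda^{-2})_++o_P(1)$. This maximum is at most $|\phi|^2$, which is uniformly integrable. The second claim follows.
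\end{proof}

\begin{proof}[\bf Completion of Theorems \ref{thm:high}, \ref{thm:prop} and \ref{thm:var}]
With $d=p$ and $\ell'=\ell$, the Gaussian distributions of Proposition \ref{prop:lower} belong to $\cP_{\rm var}$.

For the other classes, embed $\R^d$ in $\R^p$. With $Z$ standard normal and $\chi^2_{d-1}$ an independent chi-square variable,
\[
\theta_1=\E\frac{\ell'Z^2}{\ell'Z^2+\chi^2_{d-1}},\qquad \theta_2=\frac{1-\theta_1}{d-1}.
\]
The first expression is continuous and increasing in $\ell'$, and equals $(1+o(1))\ell'/d$ when $\ell'=o(d)$. We can therefore choose $\ell'$ with $\theta_1=\ell/d$ and $\ell'/\ell\to1$. Then $\theta_2\le1/d$, and
\[
\E\frac{(v'y)^4}{|y|^4}\le\frac{3\ell'^2}{(d-3)(d-5)}\le M\theta_1^2
\]
for large $n$. These distributions belong to $\cP_{\rm sym}\subset\cP$, and Proposition \ref{prop:lower} applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:cauchy}]
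(i) Put $Z=d^{-2}\sum_ju_j^2$. For a standard Cauchy variable, $1-\E e^{-tu_1^2}\sim2\sqrt{t/\pi}$ as $t\to0$, and $\E e^{-tu_1^2}\le(1+c\sqrt t)^{-1}$ for all $t>0$. Hence $\E e^{-tZ}\to e^{-2\sqrt{t/\pi}}$, and $\E e^{-tZ}\le(1+c\sqrt t/5)^{-5}$ for $d\ge5$. By dominated convergence,
\[
d\,\E\frac{(v'y)^2}{|y|^2}=b\int_0^\infty e^{-tb/d}\,\E e^{-tZ}\,dt\to\frac{\pi b}2,\qquad
d^2\,\E\frac{(v'y)^4}{|y|^4}\to3\Big(\frac{\pi b}2\Big)^2 .
\]
By symmetry, $K$ is diagonal in the given basis. Its other $d$ eigenvalues are equal, and so are at most $1/d$. This proves (i).

(ii) Let $\hat K$ be either sample matrix. We have $\E Z^{-1}=O(1)$, and differences of independent Cauchy variables are Cauchy. So $\E v'\hat Kv=O(1/n)$. Since $(\tilde v'v)^2\le v'\hat Kv/\|\hat K\|$, it suffices to show that $n\|\hat K\|\to\infty$ in probability.

Choose a constant $A$ with $\Prob(|y|\le Ad)\ge1/2$, and call such observations calm. Say that $y$ has type $j$ if $|u_j|\ge4Ad$ and $|y-u_je_j|\le Ad$. The types are disjoint, and have a common probability of at least $c/d$. Let $n_j$ be the number of observations of type $j$. Since $n\asymp d$, the maximal occupancy $\max_jn_j$ tends to infinity in probability. With probability tending to one, at least $n/3$ observations are calm.

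An observation of type $j$ has $|e_j'y|\ge|y|/2$. If $y_t$ has type $j$ and $y_r$ is calm, then $|e_j'(y_t-y_r)|\ge|y_t-y_r|/5$. Hence $e_j'\hat Ke_j\ge cn_j/n$ for both matrices, which completes the proof.
\end{proof}

\section{A technical lemma}

The following is a form of the matrix Chernoff inequality for adapted sequences. Its proof follows the method of \citet{Tro11}.

\begin{lem}\label{lem:chernoff}
Let $Y_t$ be adapted symmetric $q\times q$ matrices with $0\preceq Y_t\preceq\beta I$. Let $N_t$ be predictable, with $\E(Y_t\mid\cF_{t-1})\preceq N_t$. Then for $0<\eps\le1$ and $a>0$,
\[
\Prob\Big(\exists t:\ \lambda_{\max}\Big(\sum_{r\le t}\{Y_r-(1+\eps)N_r\}\Big)\ge a\Big)\le qe^{-\eps a/\beta}.
\]
\end{lem}

\begin{proof}
Rescale so that $\beta=1$. Since $e^{\eps Y_t}\preceq I+\eps(1+\eps)Y_t$ and the logarithm is operator monotone,
\[
\log\E(e^{\eps Y_t}\mid\cF_{t-1})\preceq\eps(1+\eps)N_t .
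\]
Lieb's concavity theorem implies $\E\,\tr\exp(H+X)\le\tr\exp(H+\log\E e^X)$ for a fixed symmetric $H$ and a random symmetric $X$ \citep{Tro11}. Therefore $\tr\exp\big(\eps\sum_{r\le t}\{Y_r-(1+\eps)N_r\}\big)$ is a nonnegative supermartingale starting at $q$. The maximal inequality gives the result.
\end{proof}

\end{document}
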